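# An elementary proof of the asymptotic behavior of Support Vector Machine for spiked population model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang (2017) used the replica method to predict the limiting angle between the Support Vector Machine (SVM) direction and the signal direction, when the dimension $N$ and the sample size $M$ grow at a fixed ratio. We give a self-contained proof for both the hard-margin and the soft-margin SVM, assuming only three moments of the noise. The soft-margin proof rests on one deterministic perturbation inequality, one second-moment computation and the central limit theorem. The hard-margin result follows by letting the tuning parameter grow. For non-Gaussian noise, the prediction requires the signal to be spread over many coordinates, and we show by example that it is false without this condition.

**Keywords:** Asymptotic behavior, Spiked population model, Stability, Support Vector Machine

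## 1. Introduction

When the number of variables is comparable to the number of observations, the SVM does not recover the direction that separates the two class means. Huang (2017) quantified this effect for the spiked population model through a small system of nonlinear equations for the limiting angle. That derivation uses the replica method and is not rigorous. Liu (2019) gave a heuristic leave-one-out derivation for a related model.

Rigorous results were first obtained for Gaussian data. Kammoun and Alouini (2020) treated both SVMs, with an intercept, for isotropic Gaussian mixtures; see also Mignacco et al. (2020). Their tool is the convex Gaussian min-max theorem (see Thrampoulidis et al., 2016). It produces an auxiliary min-max problem, which must then be localized, reduced to scalars and passed to the limit. Loureiro et al. (2021) covered general Gaussian mixtures through approximate message passing.

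Non-Gaussian data have required further work. One route adds a universality theorem to the Gaussian analysis, as in Han and Shen (2022) for regression and Montanari et al. (2023) for max-margin classification with sub-Gaussian features. Another expands the leave-one-out solution using the inverse Hessian (El Karoui, 2018). Mai and Liao (2025) followed this route for mixtures, with differentiable losses and symmetric noise having four moments, and showed that non-Gaussian informative factors destroy universality. Zhang et al. (2026) used a Hamilton–Jacobi interpolation for smooth losses under a Poincaré inequality. None of these results covers the hinge loss with only three moments.

In this paper we prove the formulas directly under that moment condition. We use no Gaussian comparison, message passing, Lindeberg replacement or interpolation, and no Hessian or random matrix spectrum appears. Instead, we test the optimality condition of the SVM against the predicted multipliers, and the optimality condition of the prediction against the true multipliers. The sum of the two inequalities bounds the squared error of the prediction.

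Several ingredients have precedents.

- Stability under deletion of a row or a column is standard (Bousquet and Elisseeff, 2002; El Karoui, 2018; Han and Shen, 2022).
- Lemma 3 is a derivative-free, non-Gaussian relative of the $\chi^2$-type bounds of Bellec (2020). Its proof uses the projections of Efron and Stein (1981).
- Our two inequalities play the roles of the two halves of the Gaussian min-max theorem.
- Solving the limiting equations by optimization in a Hilbert space follows Montanari et al. (2019) and Bellec and Koriyama (2023).
- Montanari et al. (2023) identified the spreading of the multipliers as the key to the hard margin. We obtain it by a variant of the method of Mendelson (2015).

Section 2 states the results and Section 3 examines the assumptions. Section 4 concludes, and the supplementary materials that follow contain the complete proofs.

## 2. Method

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^N\times\{\pm1\}$, $i=1,\dots,M$, with arbitrary class probabilities. Limits are taken as $N,M\to\infty$ at fixed $\alpha=M/N$.

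**Assumption 1** *The observations are*
$$x_i=y_i\,\mu v_1+\sigma\sum_{k=1}^K\sqrt{\lambda_k}\,z_{ik}v_k+\epsilon_i, \tag{1}$$
*where $v_1,\dots,v_K$ are orthonormal and the $z_{ik}$ are standard normal. The entries $\epsilon_{ij}$ have a common law with mean zero, variance $\sigma^2$ and finite third absolute moment. All $y_i,z_{ik},\epsilon_{ij}$ are independent. The noise law and the positive numbers $K,\mu,\sigma,\lambda_k$ do not depend on $N$.*

**Assumption 2** *Either the noise is Gaussian, or $\max_j|v_{1j}|\to0$.*

Assumption 1 is the model of Huang (2017). Assumption 2 makes $v_1\cdot\epsilon_i$ asymptotically normal. It places no restriction on $v_2,\dots,v_K$.

The hard-margin and soft-margin SVMs solve, respectively,
$$\min_w\ |w|^2\quad\text{subject to}\quad y_ix_i\cdot w/\sqrt N\ge1\ \text{ for all } i, \tag{2}$$
$$\min_w\ |w|^2+\tau\sum_{i=1}^M\big(1-y_ix_i\cdot w/\sqrt N\big)_+ . \tag{3}$$
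Let $\theta$ be the angle between the solution and $v_1$. Write $Dz$ for the standard normal measure. For $\rho\in(-1,1)$ and $q_0>0$, put
$$z_c=\frac{1/\sqrt{q_0}-\mu\rho}{\sigma\sqrt{1+\lambda_1\rho^2}},\qquad \hat\tau=\frac{\sigma\tau}{\sqrt{q_0}\sqrt{1+\lambda_1\rho^2}}. \tag{4}$$
Finally, let $S\sim N(\mu/\sigma,1+\lambda_1)$ and $Z\sim N(0,1)$ be independent, and define $\alpha_c$ by $1/\alpha_c=\min_{b\in\mathbb R}E(Z-bS)_+^2$.

**Proposition 1** *Under Assumptions 1 and 2, let $\alpha<\alpha_c$ and $d(z)=(z_c-z)_+$. The equations*
$$\frac{1-\rho^2}{1+\lambda_1\rho^2}=\alpha\int Dz\,d(z)^2, \tag{5}$$
$$\frac{\rho}{\sqrt{1+\lambda_1\rho^2}}=\alpha\int Dz\,d(z)\Big(\frac\mu\sigma+\frac{\lambda_1\rho\,z}{\sqrt{1+\lambda_1\rho^2}}\Big) \tag{6}$$
*have exactly one solution $(\rho,q_0)$. Problem (2) is feasible with probability tending to one, and $\cos\theta\to\rho$ in probability.*

*If $\alpha\ge\alpha_c$, the equations have no solution $(\rho,q_0)$, and the value of (2) divided by $N$ tends to infinity in probability. An infeasible problem has value $\infty$.*

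**Proposition 2** *Under Assumptions 1 and 2, let $\alpha,\tau>0$ and $d(z)=\min\{q\hat\tau,(z_c-z)_+\}$. Equations (5) and (6) with this $d$, together with*
$$2q-1=\alpha\int Dz\,z\,d(z), \tag{7}$$
*have exactly one solution $(\rho,q_0,q)$ with $q>0$. For the solution of (3), $\cos\theta\to\rho$ in probability.*

These are Propositions 1 and 2 of Huang (2017), whose soft-margin equations (7), (8), (9) are our (5), (7), (6). Besides adding existence and uniqueness, our statements differ from the printed ones in three ways.

1. The printed definitions of $z_c$ and $\hat\tau$ have $1+\lambda_1\rho$ under the root. This is a misprint for the variance factor $1+\lambda_1\rho^2$.
2. The printed hard-margin statement takes the solution for granted. The range $\alpha<\alpha_c$ is exactly where it exists with a nonvanishing margin.
3. Assumption 2 is not stated there. Section 3 shows that both printed statements fail without it.

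For the proofs we normalize the problem. Put $v=v_1$ and
$$\tilde a_i=y_ix_i/\sigma=a_i+\nu_i,\qquad a_i=\zeta_iv+g_i,$$
where
$$\zeta_i=\mu/\sigma+\sqrt{\lambda_1}\,y_iz_{i1},\qquad g_i=y_i\epsilon_i/\sigma,\qquad \nu_i=\sum_{k\ge2}\sqrt{\lambda_k}\,y_iz_{ik}v_k .$$
The $y_iz_{ik}$ are i.i.d. standard normal and independent of the labels and the noise. After multiplying $w$ by $\sigma/\sqrt N$, problem (3) becomes the minimization of
$$F_t(w)=\frac{|w|^2}2+\frac tN\sum_i(1-\tilde a_i\cdot w)_+,\qquad t=\frac{\sigma^2\tau}2 .$$
Let $w_t$ be the minimizer and $V_t$ the minimum. Problem (2) is the case $t=\infty$.

## 3. Check the model assumptions

We show that Assumption 2 cannot be dropped. The mechanism is the one described by Mai and Liao (2025). The proofs of the propositions do not use this section.

Take $K=\sigma=1$, $\lambda_1\le1$, $\mu v=(1,2,0,\dots,0)$, and noise uniform on $\{\pm1\}$. Let
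$$\bar F(w)=EF_{4/\alpha}(w)=|w|^2/2+4E(1-a_1\cdot w)_+ .$$
By the contraction inequality (8) below, $E\sup_{|w|\le3}|F_{4/\alpha}-\bar F|\le C\alpha^{-1/2}$. Both functions are $1$-strongly convex and have their minimizers in this ball. Setting $\lambda_1=0$ changes $\bar F$ there by $O(\sqrt{\lambda_1})$.

When $\lambda_1=0$, the pair $(a_{11},a_{12})$ is uniform on $\{0,2\}\times\{1,3\}$. The coordinate vector $e_2$ then minimizes $\bar F$, with value $1/2$. Indeed, $a_1\cdot e_2\ge1$ always holds, and $e_2=4E[a_1\mathbf 1\{(a_{11},a_{12})=(0,1)\}]$ is the subgradient condition. The cosine of the angle between $e_2$ and $v$ is $2/\sqrt5<0.9$.

*Soft margin.* Fix $\lambda_1$ small, then take $\alpha$ large and $\tau=8/\alpha$. By the above, $\cos\theta<0.95$ with probability at least $1/2$, for every $N$. For Gaussian noise with the same parameters, Jensen's inequality shows that the minimizer of $\bar F$ is a positive multiple of $v$, of length independent of $N$ and $\alpha$. Proposition 2 therefore gives $\rho>0.99$ for large $\alpha$. So the formula fails for the $\pm1$ noise.

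*Hard margin.* Take $\alpha$ large and then $\lambda_1\le1/\alpha$ small. For any $(\rho,z_c)$ solving (5) and (6), equation (5) forces $z_c\to-\infty$ as $\alpha\to\infty$, so that $\int Dz\,d^2/\int Dz\,d\to0$. Equation (6) gives $\rho>0$ and $\alpha\mu\int Dz\,d\le2$. Hence (5) gives $\rho>0.99$ for large $\alpha$.

On the other hand, $V_t\le F_t(e_2)$ and $E|F_t(e_2)-1/2|\le C\alpha t\sqrt{\lambda_1}$. Inequality (24) below does not use Assumption 2 and is uniform in $\lambda_1\le1$. Choosing its parameters $B$ and $t$ large, and then $\lambda_1$ small, we get $F_{4/\alpha}(w_\infty)=V_\infty\le1/2+\delta$ with probability at least $3/4$, for any given $\delta>0$. Thus $w_\infty$ is close to $e_2$, and again $\cos\theta<0.95$ with probability at least $1/2$.

## 4. Conclusion

The replica formulas for the SVM angle hold with three moments of the noise, provided the noise is Gaussian or the signal is spread out. The proof never computes how the solution responds to a new observation. It needs only an upper bound on the size of that response, which is why second-order expansions can be avoided. For $\alpha\ge\alpha_c$ we show that the hard margin collapses, but we do not decide whether the data remain separable with a vanishing margin.

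## Supplementary Materials

### S1. Notation and standard tools

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. For $\phi,\psi\in\mathbb R^M$, let
$$\langle\phi,\psi\rangle=\frac1N\sum_i\phi_i\psi_i,\qquad \|\phi\|_p^p=\frac1N\sum_i|\phi_i|^p .$$
Norms of random variables are written $\|\cdot\|_{L^p}$. Constants $c,C$ do not depend on $N$. Let $P=I-vv^T$, and let $\Pi$ be the orthogonal projection onto the span of $v_1,\dots,v_K$. Gaussian noise is rotation invariant, so under Assumption 2 we may always suppose that $|v|_\infty\to0$.

The soft-margin proof uses Lyapunov's central limit theorem and the following consequence of the inequality of Rosenthal (1970): if $X_j$ are independent and centered with uniformly bounded third absolute moments, then $\|\sum_jx_jX_j\|_{L^3}\le C|x|$.

The hard-margin proof also uses symmetrization and contraction (Ledoux and Talagrand, 1991, Chapters 4 and 6). For independent integrable vectors $X_j$, independent uniform signs $s_j$, a bounded set $\mathcal U$ and a $1$-Lipschitz function $\varphi$,
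$$E\sup_{u\in\mathcal U}\sum_j\big(\varphi(X_j\cdot u)-E\varphi(X_j\cdot u)\big)\le2E\sup_{u\in\mathcal U}\sum_js_jX_j\cdot u. \tag{8}$$

For deterministic $x$ and any random variable $\phi$, we have
$$\|a_i\cdot x\|_{L^3}\le C|x|,\qquad |E[\phi a_i]|\le C\|\phi\|_{L^2},\qquad \|a_i\|_{L^3}\le C\sqrt N,\qquad \frac{|a_i|^2}N\xrightarrow{L^1}1. \tag{9}$$
The first bound is Rosenthal's inequality given $y_i$, and it also holds for $\tilde a_i$. The second follows from it by duality. The last two follow from Minkowski's inequality and the law of large numbers.

### S2. The nonlinear equations

For $0<t\le\infty$, consider the following system in $m\in\mathbb R$ and $r,\kappa>0$, where $H=mS+rZ$ and $D=\min\{\kappa t,(1-H)_+\}$:
$$\alpha ED^2=r^2,\qquad \alpha E[DS]=\kappa m,\qquad \alpha E[DZ]=(\kappa-1)r. \tag{10}$$

This is the system of Section 2 in the variables $m=\sigma\sqrt{q_0}\,\rho$, $r=\sigma\sqrt{q_0(1-\rho^2)}$ and $\kappa=2q$. To see this, write $H=m\mu/\sigma+sz$, with $z$ standard normal and $s=\sigma\sqrt{q_0(1+\lambda_1\rho^2)}$. Then
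$$D=s\,d(z),\qquad E[Z\mid z]=rz/s,\qquad E[S\mid z]=\mu/\sigma+(1+\lambda_1)mz/s .$$
The first and third equations of (10) become (5) and (7). Given (7), the second becomes (6).

The three equations imply
$$\alpha E[D(H+D)]=\kappa(m^2+r^2). \tag{11}$$
When $t=\infty$, the third equation only defines $\kappa$. This $\kappa$ is automatically positive, since the left side of (11) is then $\alpha ED$.

Given a solution $(m_t,r_t,\kappa)$, put $U=D/\kappa$, $n=r_t/\kappa$ and $L_t=\alpha EU$. Then
$$\alpha E\big[U\cdot(1,\,U,\,S,\,Z)\big]=(L_t,\ n^2,\ m_t,\ r_t-n). \tag{12}$$
Since $D(H+D)\le D$, identity (11) also gives $m_t^2+r_t^2\le L_t$.

**Lemma 1** *For $t<\infty$, system (10) has a solution.*

**Proof** For functions $U$ of $(S,Z)$ with values in $[0,t]$, put
$$m=\alpha E[US],\qquad n=(\alpha EU^2)^{1/2},\qquad r=(\alpha E[UZ]+n)_+ .$$
The functional $\alpha EU-(m^2+r^2)/2$ is concave and continuous on a closed bounded convex subset of $L^2$, so it has a maximizer. Small positive constants give a positive value, so $n>0$ at the maximizer. The gradient there is $\alpha(1-mS-rZ-\kappa U)$, with $\kappa=r/n$.

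If $r=0$, optimality gives $U=t\mathbf 1\{mS<1\}$. Then $E[UZ]=0$ and $r=n>0$, a contradiction. So $r,\kappa>0$, and optimality gives $\kappa U=D$. The definitions of $m,n,r$ now read as (10). ∎

### S3. Three lemmas

Fix $t<\infty$, any solution $(m_t,r_t,\kappa)$ of (10), and $\eta\in(0,1)$. In Sections S3 and S4, the constants $C$ and the terms $o(1)$ may depend on $\eta$. The constants in $O(\eta)$ and $O(\sqrt\eta)$ do not.

For any $\beta>0$, let $f_\beta(h)=\min\{t,h_+/\beta\}$. This is the projection of $h/\beta$ onto $[0,t]$, so
$$\big(\phi-f_\beta(h)\big)\big(h-\beta f_\beta(h)\big)\le0\qquad\text{for all }\phi\in[0,t]. \tag{13}$$
Let $A$ be the matrix with rows $a_i$. We work with the solution $(w,u)$ of
$$w=A^Tu/N,\qquad u_i=f_\eta(1-a_i\cdot w). \tag{14}$$
It exists and is unique, because (14) is the stationarity condition of the strongly convex function obtained from $F_t$ by smoothing the hinge and dropping the $\nu_i$. Moreover,
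$$|w|^2=\langle u,Aw\rangle\le\|u\|_1\le\alpha t .$$

Attach an independent standard normal variable $\gamma_i$ to observation $i$. Let $E_i$ integrate over observation $i$ alone, including $\gamma_i$, and let $Q_i=1-E_i$. These operators are commuting orthogonal projections in $L^2$.

Call a random scalar or vector $X$ *stable* if $|X|\le C$ and $E|Q_kX|^2\le C/N$ for all $k$. Call $(\phi_i)_{i\le M}$ a *stable family* if $|\phi_i|\le C$ and $E|Q_k\phi_i|^2\le C/N$ for all $k\ne i$. Note that $E|Q_kX|^2\le E|X-X'|^2$ for any $X'$ that does not depend on observation $k$. In particular, Lipschitz functions and products preserve stability.

**Lemma 2** *The variables $w$ and $\|u\|_2$ are stable, and $u$ is a stable family. Moreover, $E|w|_\infty\to0$ and $E\,|E_i[u_ia_i]|_\infty\to0$.*

**Proof** Let $(w',u')$ solve (14) for another matrix $A'=A-\Delta$. Since $f_\eta$ is nondecreasing and $1/\eta$-Lipschitz,
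$$\eta|u-u'|^2\le-(u-u')\cdot\big(A(w-w')+\Delta w'\big).$$
Also $N|w-w'|^2=(w-w')\cdot\big(A^T(u-u')+\Delta^Tu'\big)$. When we add these, the terms containing $A$ cancel, and Cauchy–Schwarz gives
$$N|w-w'|^2+\eta|u-u'|^2\le|\Delta^Tu'|^2/N+|\Delta w'|^2/\eta. \tag{15}$$
We apply this three times.

*Set row $k$ to zero.* Then $(w',u')$ does not depend on observation $k$. By (9), the right side of (15) has expectation at most $C$. Together with the symmetry among the indices $i\neq k$, this proves the stability claims.

*Set column $j$ to zero.* Then $w'_j=0$ and $\Delta w'=0$, so
$$|w_j|\le\frac1N\Big|\sum_iu_i'a_{ij}\Big|\le t\,|v|_\infty\|\zeta\|_1+\frac1N\Big|\sum_iu_i'g_{ij}\Big| .$$
Here $u'$ does not depend on the $j$th column of the noise. By Rosenthal's inequality, the last term has third moment at most $CN^{-3/2}$. Summing these moments over $j$ gives $E|w|_\infty\le C(|v|_\infty+N^{-1/6})$.

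*Set the single entry $g_{ij}$ to zero.* Then $E_i[u_i'g_{ij}]=0$. Exchanging $A$ and $A'$ in (15) gives $|u_i-u_i'|\le C|g_{ij}|(N^{-1/2}+|w|_\infty)$. By Hölder's inequality,
$$|E_i[u_ia_{ij}]|\le C|v|_\infty+\big|E_i[(u_i-u_i')g_{ij}]\big|\le C\Big(|v|_\infty+N^{-1/2}+(E_i|w|_\infty^3)^{1/3}\Big).$$
The right side does not depend on $j$. Its expectation tends to zero, because $|w|_\infty$ is bounded and tends to zero in $L^1$. ∎

For a stable family $\phi$, decompose $A^T\phi/N=b(\phi)+\xi(\phi)$, where
$$b(\phi)=\frac1N\sum_iE_i[\phi_ia_i],\qquad \xi(\phi)=\frac1N\sum_iQ_i[\phi_ia_i].$$
The vector $b(\phi)$ is stable by (9), since $Q_kE_i[\phi_ia_i]$ equals $E_i[(Q_k\phi_i)a_i]$ for $k\ne i$ and vanishes for $k=i$. The next lemma says that the summands of $\xi(\phi)$ are nearly orthogonal.

**Lemma 3** *For a stable family $\phi$ and a stable scalar $\chi$,*
$$E|\Pi\xi(\phi)|^2\to0,\qquad E\Big[\chi\big(|\xi(\phi)|^2-\|\phi\|_2^2\big)\Big]\to0 .$$

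**Proof** Let $\psi$ be another stable family, and let $J$ be $I$ or $\Pi$. For $i\ne k$, put $\delta=Q_k\phi_i$ and $\delta'=Q_i\psi_k$. These are bounded with second moments at most $C/N$, so their $L^3$ norms are at most $CN^{-1/3}$. Since $Q_i$ and $Q_k$ are commuting projections,
$$E\big[Q_i[\phi_ia_i]\cdot JQ_k[\psi_ka_k]\big]=E\big[(\delta a_i-E_i[\delta a_i])\cdot J(\delta'a_k-E_k[\delta'a_k])\big].$$
By (9), $a_i\cdot Ja_k$, $a_i$ and $a_k$ have $L^3$ norms at most $C\sqrt N$. Also $\|E_i[\delta a_i]\|_{L^3}\le C\|\delta\|_{L^3}$, and likewise for $\delta'$. Hölder's inequality therefore bounds each of the four terms on the right by $CN^{-2/3}\sqrt N=CN^{-1/6}$.

For $i=k$, the left side equals $E[\phi_i\psi_i|Ja_i|^2]$ up to a bounded error. Hence
$$E[\xi(\phi)\cdot J\xi(\psi)]=\frac1{N^2}\sum_iE\big[\phi_i\psi_i|Ja_i|^2\big]+o(1). \tag{16}$$
Taking $\psi=\phi$ proves the first claim and shows that $E|\xi(\phi)|^2\le C$.

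For the second claim, take $J=I$ and $\psi=\chi\phi$. By (9), the right side of (16) is $E[\chi\|\phi\|_2^2]+o(1)$. On the left we may replace $\xi(\chi\phi)$ by $\chi\xi(\phi)$, because
$$\chi Q_i[\phi_ia_i]-Q_i[\chi\phi_ia_i]=E_i[(Q_i\chi)\phi_ia_i]-(Q_i\chi)E_i[\phi_ia_i]$$
has $L^2$ norm at most $CN^{-1/2}$. ∎

We now construct finite-sample copies of the predicted multiplier $U$.

**Lemma 4** *Let $p_i\perp v$ be random vectors such that $p_i$ does not depend on observation $i$ and $\max_iE|p_i|_\infty\to0$. Define $\mathbf S,\mathbf Z,\mathbf U\in\mathbb R^M$ by*
$$S_i=a_i\cdot v,\qquad Z_i=\frac{a_i\cdot p_i+\eta\gamma_i}{\sqrt{|p_i|^2+\eta^2}},\qquad U_i=f_\kappa(1-m_tS_i-r_tZ_i).$$
*Then, for every stable scalar $\chi$,*
$$E\Big[\chi\cdot\big(\langle\mathbf U,1\rangle,\langle\mathbf U,\mathbf U\rangle,\langle\mathbf U,\mathbf S\rangle,\langle\mathbf U,\mathbf Z\rangle\big)\Big]=E\chi\cdot(L_t,\ n^2,\ m_t,\ r_t-n)+o(1).$$

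**Proof** Condition on $y_i$ and on the other observations. Then $(S_i,Z_i)$ has the mean and covariance of $(S,Z)$. It is a Gaussian vector plus independent centered terms, one for each $g_{ij}$, whose third absolute moments sum to at most $C(|v|_\infty+|p_i|_\infty)$.

The vector $U_i\cdot(1,U_i,S_i,Z_i)$ is a continuous function of $(S_i,Z_i)$ with bounded conditional second moment. By Lyapunov's theorem, $\alpha E_i[U_i\cdot(1,U_i,S_i,Z_i)]$ converges in $L^1$ to the vector (12), uniformly in $i$. It remains to replace $\chi$ by $E_i\chi$ in the $i$th summand, which costs $CN^{-1/2}$ in total. ∎

### S4. Soft-margin SVM

**Proof of Proposition 2** For the solution of (14), put
$$m=v\cdot w,\qquad r=|Pw|,\qquad r'=|(I-\Pi)w|\le r .$$
These variables are stable. We write $\lesssim$ and $\approx$ for relations that hold up to an additive error $O(\eta)+o(1)$. The two choices of $p_i$ below satisfy the hypothesis of Lemma 4, by Lemma 2 and the bound $|Px|_\infty\le|x|_\infty+|x||v|_\infty$.

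*Step 1: test the SVM against the prediction.* Take $p_i=E_i[Pw]$. The map $p\mapsto(p,\eta)/\sqrt{|p|^2+\eta^2}$ is Lipschitz. By (9), replacing $p_i$ by $E_kp_i$ therefore changes $U_i$ by at most $C\|Q_kw\|_{L^2}$ in $L^2$. So $\mathbf U$ is a stable family.

We estimate the two terms of $\langle\mathbf U,Aw\rangle=w\cdot b(\mathbf U)+w\cdot\xi(\mathbf U)$. For the first, we have $E[w\cdot E_i[U_ia_i]]=E[U_i\,a_i\cdot E_iw]$, and
$$a_i\cdot E_iw=(E_im)S_i+\sqrt{|p_i|^2+\eta^2}\,Z_i-\eta\gamma_i .$$
Since $w$ is stable, this differs from $mS_i+rZ_i$ by $O(\eta)+o(1)$ in $L^1$. Lemma 4 with $\chi=m$ and $\chi=r$ gives
$$E[w\cdot b(\mathbf U)]\approx m_tEm+(r_t-n)Er .$$
For the second term,
$$w\cdot\xi(\mathbf U)\le C|\Pi\xi(\mathbf U)|+r'\,\frac{|\xi(\mathbf U)|^2+n^2}{2n}.$$
Lemmas 3 and 4 with $\chi=r'$ give $E[w\cdot\xi(\mathbf U)]\lesssim nEr'$.

Now (13) with $\beta=\eta$ gives $\langle\mathbf U-u,1-Aw\rangle\le\alpha\eta t^2$. Taking expectations and using $\langle u,Aw\rangle=m^2+r^2$, we obtain
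$$E\big[m^2+r^2-m_tm-r_tr+n(r-r')\big]\lesssim E\|u\|_1-L_t. \tag{17}$$

*Step 2: test the prediction against the SVM.* Now take $p_i=-PE_i[u_ia_i]$, and let $\mathbf Z,\mathbf U$ refer to this choice.

The vector $\xi(u)=w-b(u)$ is stable, so Lemma 3 applies with $\chi=|\xi(u)|^2-\|u\|_2^2$. It gives $E\chi^2\to0$, and hence $E|\xi(u)|\approx E\|u\|_2$. Moreover,
$$r=\Big|P\xi(u)-\frac1N\sum_ip_i\Big|\ge|\xi(u)|-|\Pi\xi(u)|-\frac1N\sum_i|p_i| .$$
Since $u$ does not depend on $\gamma_i$,
$$E_i[u_iZ_i]=-\frac{|p_i|^2}{\sqrt{|p_i|^2+\eta^2}}\le\eta-|p_i| .$$
Together these give $E\|u\|_2+E\langle u,\mathbf Z\rangle\lesssim Er$.

Next, $\langle u,\mathbf U\rangle\le\|u\|_2(\|\mathbf U\|_2^2+n^2)/(2n)$, so Lemma 4 with $\chi=\|u\|_2$ gives $E\langle u,\mathbf U\rangle\lesssim nE\|u\|_2$. Since $\kappa n=r_t$ and $m=\langle u,\mathbf S\rangle$, the vector $\mathbf Y=m_t\mathbf S+r_t\mathbf Z+\kappa\mathbf U$ satisfies
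$$E\langle u,\mathbf Y\rangle\lesssim E[m_tm+r_tr].$$
Lemma 4 with $\chi=1$ gives $E\langle\mathbf U,\mathbf Y\rangle\approx m_t^2+r_t^2$.

Now (13) with $\beta=\kappa$ gives $\langle u-\mathbf U,1-\mathbf Y\rangle\le0$. Taking expectations,
$$E\|u\|_1-L_t\lesssim E[m_tm+r_tr]-m_t^2-r_t^2. \tag{18}$$

*Step 3: add.* The sum of (17) and (18) is
$$E\big[(m-m_t)^2+(r-r_t)^2+n(r-r')\big]\le O(\eta)+o(1). \tag{19}$$
Substituting this back into (17) and (18) gives $E\|u\|_1=L_t+O(\sqrt\eta)+o(1)$.

*Step 4: restore the hinge and the other spikes.* Put $W=\|u\|_1-|w|^2/2$ and $\bar\nu=N^{-1}\sum_iu_i\nu_i$. The bound $th_+\ge u_ih$ gives the first inequality below. The bound $th_+\le f_\eta(h)h+\eta t^2$, which follows from (13), gives the last:
$$W+\tfrac12|w_t-w|^2-\bar\nu\cdot w_t\ \le\ V_t\ \le\ F_t(w)\ \le\ W+\alpha\eta t^2+\frac tN\sum_i|\nu_i\cdot w| .$$
The $\nu_i$ are i.i.d., centered and independent of $u$, so $E|\bar\nu|^2\le C/N$. Also $|w_t|^2\le2F_t(0)=2\alpha t$ and $|\nu_i\cdot w|\le|\nu_i|\sqrt{r^2-r'^2}$. By (19), both $E|w_t-w|^2$ and $E|V_t-W|$ are $O(\sqrt\eta)+o(1)$.

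Letting $N\to\infty$ and then $\eta\to0$, we conclude that
$$(v\cdot w_t,\ |Pw_t|)\xrightarrow{L^2}(m_t,r_t),\qquad EV_t\to L_t-\tfrac12(m_t^2+r_t^2)\in[L_t/2,\ L_t]. \tag{20}$$
Thus $\cos\theta\to m_t/\sqrt{m_t^2+r_t^2}=\rho$ in probability.

We started from an arbitrary solution of (10), so (20) shows that $(m_t,r_t)$ is unique. The first equation of (10) then determines $\kappa$, because $ED^2$ is strictly increasing in $\kappa$. ∎

### S5. Hard-margin SVM

We let $t\to\infty$, first in the equations and then in the SVM. Unless indicated, constants in this section do not depend on $t$.

**Lemma 5** *If $\alpha<\alpha_c$, then (10) has a unique solution for $t=\infty$, $\sup_tL_t<\infty$, and $(m_t,r_t)\to(m_\infty,r_\infty)$. If $\alpha\ge\alpha_c$, it has no solution for $t=\infty$, and $L_t\to\infty$.*

**Proof** Let $\mathcal K=\{(m,r):r>0,\ \alpha E(1-mS-rZ)_+^2\le r^2\}$. With $b=m/r$, the constraint reads $\alpha E(1/r-bS-Z)_+^2\le1$. For fixed $b$ the left side is strictly decreasing in $r$. Letting $r\to\infty$ shows that $\mathcal K$ is nonempty exactly when $\alpha<\alpha_c$. Every solution for $t=\infty$ lies in $\mathcal K$.

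Let $(m,r)\in\mathcal K$, and take a solution of (10) for some $t\le\infty$. Multiply $1\le mS+rZ+(1-mS-rZ)_+$ by $\alpha U$ and take expectations. By (12) and Cauchy–Schwarz,
$$m_t^2+r_t^2\le L_t\le mm_t+r(r_t-n)+rn=mm_t+rr_t. \tag{21}$$
So $L_t\le m^2+r^2$. If there are two solutions for $t=\infty$, applying (21) in both orders and adding shows that they coincide.

It remains to show that, along any sequence $t\to\infty$ with $L_t$ bounded, a subsequence converges to a solution for $t=\infty$. Since $m_t^2+r_t^2\le L_t$, we may assume that $(m_t,r_t)\to(m,r)$ and $\kappa t\to\ell\in[0,\infty]$.

Suppose that $\ell<\infty$. The bound $L_t\ge\alpha t\Pr(1-m_tS-r_tZ\ge\kappa t)$ forces $\Pr(1-mS-rZ>\ell)=0$. Thus $m=r=0$ and $\ell\ge1$. But then $r_t^2=\alpha ED^2\to\alpha$, a contradiction.

So $\ell=\infty$, and $D\to(1-mS-rZ)_+$ in $L^2$. The first equation of (10) gives $r>0$, and the third shows that $\kappa$ converges. The limit solves (10) for $t=\infty$, with $\kappa>0$ by (11). ∎

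The next lemma will show that the multipliers are spread over many observations. Let $\tilde A$ be the matrix with rows $\tilde a_i$.

**Lemma 6** *There are $c>0$ and a random variable $T\ge0$ with $ET\le C$ such that, for all $u\in\mathbb R^M$,*
$$c\|u\|_2\le|\tilde A^Tu|/N+T\,\|u\|_1^{1/3}\|u\|_2^{2/3}.$$

**Proof** Write $\tilde A=G+\sum_k\zeta^kv_k^T$, where $G=(g_{ij})$ and the vectors $\zeta^k\in\mathbb R^M$ have Gaussian entries with $E\|\zeta^k\|_3\le C$. Condition on the labels, so that the columns $g^j$ of $G$ are independent. Then
$$|\tilde A^Tu|/N\ge N^{-3/2}\sum_j|g^j\cdot u|-\sum_k\|\zeta^k\|_3\|u\|_{3/2}.$$
Rosenthal's inequality and $(EX^2)^2\le E|X|\,E|X|^3$ give $E|g^j\cdot u|\ge c|u|$. So the first term on the right has mean at least $c\|u\|_2$.

Let $T_0$ be the largest downward deviation of this term from its mean over $\|u\|_{3/2}\le1$. By (8) and Rosenthal's inequality,
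$$ET_0\le2E\Big\|N^{-1/2}\sum_js_jg^j\Big\|_3\le C .$$
Take $T=T_0+\sum_k\|\zeta^k\|_3$ and use $\|u\|_{3/2}\le\|u\|_1^{1/3}\|u\|_2^{2/3}$. ∎

**Proof of Proposition 1** For a fixed sample, $V_t$ is nondecreasing and concave in $t$. Its derivative is, almost everywhere,
$$V_t'=\frac1N\sum_i(1-\tilde a_i\cdot w_t)_+ .$$
Also $V_t\uparrow V_\infty$. Indeed, $V_t\le V_\infty$, and if $V_t$ stays bounded then every limit point of $w_t$ satisfies the hard constraints. We bound $V_t'$ on the event $\Omega_t=\{T\le B,\ V_t<B\}$, where $B>2$ is fixed.

*Few constraints are violated.* The optimality conditions give $w_t=\tilde A^Tu/N$ for some $u\in[0,t]^M$ with $u_i(1-\tilde a_i\cdot w_t)=t(1-\tilde a_i\cdot w_t)_+$. Summing over $i$ gives $\|u\|_1=|w_t|^2+tV_t'\le2V_t$. On $\Omega_t$, Lemma 6 therefore gives $\|u\|_2\le C_B$. A violated constraint has $u_i=t$, so at most $C_BN/t^2$ constraints are violated.

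*The violations have bounded third moments.* Let $w_t^{(i)}$ and $V_t^{(i)}$ be the minimizer and minimum of $F_t$ with the $i$th term omitted. Comparing the two minimizers in both objectives gives
$$(1-\tilde a_i\cdot w_t)_+\le(1-\tilde a_i\cdot w_t^{(i)})_+,\qquad |w_t^{(i)}|^2\le2V_t^{(i)}\le2V_t. \tag{22}$$
Since $w_t^{(i)}$ is independent of $\tilde a_i$, (9) yields $E[(1-\tilde a_i\cdot w_t)_+^3;\Omega_t]\le C_B$.

By Hölder's inequality, these two facts give
$$E[V_t';\Omega_t]\le C_B\,(t^{-2})^{2/3}=C_B\,t^{-4/3}. \tag{23}$$
Integrating from $t$ to $\infty$ gives $E[\min(V_\infty,B)-\min(V_t,B);\,T\le B]\le C_Bt^{-1/3}$. For $0<\delta<1$, Markov's inequality now gives
$$\Pr(V_\infty-V_t>\delta)\le\frac{ET}B+\frac{EV_t}{B-1}+\frac{C_B}{\delta\,t^{1/3}}. \tag{24}$$

Let $\alpha<\alpha_c$. By (20) and Lemma 5, $\lim_NEV_t$ is bounded in $t$. Letting $N$, $t$ and $B$ tend to infinity in that order,
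$$\lim_{t\to\infty}\limsup_{N\to\infty}\Pr(V_\infty-V_t>\delta)=0 .$$
In particular, (2) is feasible with probability tending to one. When it is feasible, strong convexity gives
$$\tfrac12|w_\infty-w_t|^2\le F_t(w_\infty)-V_t=V_\infty-V_t .$$
Together with (20) and Lemma 5, this shows that $(v\cdot w_\infty,|Pw_\infty|)\to(m_\infty,r_\infty)$ in probability. Hence $\cos\theta\to\rho$.

Finally, let $\alpha\ge\alpha_c$. We have $0\le V_t-V_t^{(i)}\le(t/N)(1-\tilde a_i\cdot w_t^{(i)})_+$. The Efron–Stein inequality $\operatorname{Var}X\le\sum_iE(Q_iX)^2$ then gives $\operatorname{Var}V_t\le C_t/N$. By (20), $V_t$ converges in probability to a constant that is at least $L_t/2$. Since $V_\infty\ge V_t$ and $L_t\to\infty$, it follows that $V_\infty\to\infty$ in probability. ∎
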